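\documentclass[10pt,leqno]{amsart}
\usepackage[round]{natbib}
\usepackage{amssymb,mathtools,bbm}

\newcommand\Prob[1]{\mathsf{Prob}\left[{#1}\right]}
\newcommand\Ind[1]{\mathbbm{1}\{{#1}\}}
\newcommand\dd{\mathrm{d}}
\newcommand\ev{\mathsf{ev}}
\newcommand\fY{\mathsf{Y}}
\newcommand\lik{\mathcal{L}}
\newcommand\Xr{\boldsymbol{X}}
\newcommand\Kr{\boldsymbol{K}}
\newcommand\binratio[4]{\begin{pmatrix}{#1}&{#2}\\{#3}&{#4}\end{pmatrix}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title[Exact Phylodynamic Likelihood via Random Probes]{A Short Proof of the Exact Phylodynamic Likelihood Formula via Random Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  King, Lin, and Ionides showed that the likelihood of a genealogy sampled from a structured Markov population can be found by solving a filter equation.
  We give a short proof by identifying the solution at intermediate times:
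  it is the probability density of the ancestry of the samples already taken, together with some lineages drawn uniformly from those alive.
  The parents of uniformly drawn lineages are again uniform, so the equation follows on considering the most recent jump.
  The proof needs no conditioning on the whole population history, no pruned genealogies, and no change of measure.
  It also covers events with several parents in several demes, for which the compatibility indicator of the original formula must be replaced by a probability.
\end{abstract}

\maketitle

\section{Introduction}

Pathogen genomes collected during an epidemic are related by a genealogy whose shape reflects the way the infection spread.
Phylodynamics uses this shape to learn about transmission \citep{Grenfell2004}.
To fit a transmission model by likelihood, one must know the probability density that the model assigns to a genealogy.

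This density is explicit for the coalescent \citep{Kingman1982} and for the linear birth-death process \citep{Stadler2010}.
For nonlinear models with one class of lineages, exact methods were given by \citet{Leventhal2014}, \citet{Vaughan2019}, and \citet{King2022}.
\citet[Theorem~5]{King2024} treat time-inhomogeneous Markov jump processes whose lineages are divided among countably many demes, and express the density through the solution of a \emph{filter equation}.
Theirs is the only proof we know at this level of generality.

The obstacle is that whether an event appears in the genealogy depends on which lineages are sampled afterwards.
\citet{King2024} overcome it in three stages.
They first condition on the entire history of the population and factorize the probability of a \emph{pruned} genealogy, which records the deme of every branch at every time (their Theorem~1).
They then sum over these records by a change of measure to an auxiliary coloring process (their Theorem~4).
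Lastly, they integrate over histories with two general lemmas on filter equations (their Lemmas~1 and~2).
They remark, in the pruned case, that the solution has no evident meaning as a probability density before the final time (their Remark~1).

Our proof consists in supplying such a meaning.
Cut the observed genealogy at time $t$, and attach the severed branches to living lineages chosen uniformly from prescribed demes.
We call this choice a \emph{probe}.
The solution at time $t$ is the density with which the probe and the earlier samples, traced backward, reproduce the genealogy up to the cut.
This assertion involves nothing later than $t$, so the obstacle does not arise, and one induction on the number of jumps takes the place of the three stages.
At the final time there are no branches to attach, and the assertion is the theorem.

The ingredients have precedents.
That the parents of a uniform sample are uniform is basic to coalescent theory \citep{Kingman1982}, and \citet{Greven2013} study evolving genealogies through the subtrees spanned by random individuals.
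For the linear birth-death process, \citet{Manceau2021} propagate forward in time the joint density of a truncated tree and the number of hidden individuals.
The count in Lemma~\ref{lem:probe} is the urn count in Appendix~A of \citet{King2024}, here applied to a probe, and the expansion by number of jumps goes back to \citet{Feller1940}.

The original statement needs care on two points.
Its compatibility indicator can give a wrong answer for compound events with several parents.
We use a probability instead, and recover the original formula for all the pure event types in \S\ref{sec:indicator}.
Also, a filter equation on an infinite state space can have several solutions.
The relevant one is the minimal non-negative solution, which is the one obtained by summing over histories.

In what follows, \S\S\ref{sec:prelim}--\ref{sec:geneal} define the model, \S\ref{sec:results} contains the proof, and \S\ref{sec:examples} gives two examples.
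An appendix, on which the proof does not depend, discusses uniqueness.

\section{Mathematical preliminaries}
\label{sec:prelim}

\subsection{Notation}

We largely follow the notation of \citet{King2024}.
Random elements are set in boldface, and a tilde denotes a left limit in time.
Inequalities between vectors hold componentwise.
For vectors $n,\ell$ of non-negative integers, with $\ell$ finitely supported, we write
$(n)_\ell\coloneqq\prod_i n_i(n_i-1)\cdots(n_i-\ell_i+1)$.
Time runs over a fixed interval $[0,T]$.

\subsection{Population process}

The population is a non-explosive Markov jump process $\Xr_t$ on a state space with a $\sigma$-finite base measure $\dd x$.
Its initial density is $p_0$.
Each jump carries a \emph{mark} $u$ from a countable set, and jumps of mark $u$ from $x$ into $\dd x'$ occur at rate $\alpha_u(t,x,x')\,\dd x'$.
A jump need not change the state.
Let $\Kr_t$ count the jumps in $(0,t]$, and put
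\begin{equation*}
  a(t,x)\coloneqq\sum_u\int\alpha_u(t,x,x')\,\dd x',
  \qquad
  e(\sigma,t,x)\coloneqq\exp\left(-\int_\sigma^t a(t',x)\,\dd t'\right).
\end{equation*}
As usual, the total rate $a(\cdot,x)$ is finite and integrable on $[0,T]$ for each $x$.
No bound uniform in $x$ is assumed.

\subsection{Jumps at deterministic times}

We allow a finite, possibly empty, set $S\subset(0,T]$ of times at which a jump is certain.
For $t\in S$, the symbol $\alpha_u(t,x,x')\,\dd x'$ denotes the probability that this jump has mark $u$ and leads from $x$ into $\dd x'$.
Thus, given $\Xr_\sigma=x$, the probability of no jump in $(\sigma,t]$ is $e(\sigma,t,x)$ if that interval misses $S$, and $0$ otherwise.

\subsection{Demes}

The living lineages are divided among a countable set $\mathbb{D}$ of \emph{demes}.
In state $x$, deme $i$ holds $n_i(x)<\infty$ lineages.

\section{Genealogy processes}
\label{sec:geneal}

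\subsection{Event types}

All events can be described in one way.
At each jump, every deme is \emph{shuffled} into a uniformly random order, independently of the population process and of all other shuffles.
The mark $u$ specifies how many lineages at the head of each deme \emph{participate}, which finitely many of these are sampled, and how many children each leaves in each deme.
The participants are replaced by their children, which are called \emph{emergent}.
The number of emergent lineages in deme $i$ is the \emph{production} $r^u_i$.
Every other lineage carries on unchanged and counts as its own parent.
The rates are assumed to agree with this bookkeeping: a jump of mark $u$ from $x'$ to $x$ is possible only if $n(x')$ provides the participants and $n(x)$ is the resulting count.

A participant that survives is counted among its own children.
So a dying lineage has no children, a migrant has one child in another deme, and a lineage giving birth has two or more.
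This description includes all the pure and compound events of \citet[\S3.2]{King2024}.

\subsection{Obscured genealogies}

A \emph{branch set} is a partition $z$ of $\{1,\dots,N\}$ for some $N\ge0$, and its blocks are \emph{branches}.
A \emph{placement} of $z$ at time $t$ puts its branches on distinct lineages alive at $t$.
We \emph{pull back} a placement through a jump as follows.
Label the samples taken at the jump $N+1,N+2,\dots$, in an independent, uniformly random order.
Pass each branch to the parent of its lineage, give each new label to the participant that was sampled, and merge everything that arrives on the same lineage.
The result is a placement of a branch set just before the jump.

Pulling a placement back through all the jumps in $(0,t]$, latest first, assigns a branch set to each time in $[0,t]$.
We call this right-continuous step function the \emph{ancestry} of the placement.
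The \emph{obscured genealogy} is the ancestry of the empty placement at time $T$.
Its value at $t$ groups the samples taken after $t$ according to their ancestor at $t$.
This is the object so named by \citet{King2024}, with the samples numbered from last to first.

A \emph{tree} on $[0,t]$ is any right-continuous step function $Z$ from $[0,t]$ to the branch sets.
Let $\ev(Z)$ consist of its discontinuities together with $S\cap(0,t]$.
A tree is specified by the finitely many times in $\ev(Z)\setminus S$ and by its values at $0$ and on $\ev(Z)$.
We write $\dd Z$ for Lebesgue measure on these times multiplied by counting measure on these values, and use the same conventions on $[0,t)$.
The \emph{likelihood} $\lik(Z)$ is the density of the obscured genealogy with respect to $\dd Z$.

\subsection{Colorings and probes}

A \emph{coloring} of a branch set $z$ is a pair $y=(d,m)$ of maps $d:z\to\mathbb{D}$ and $m:z\to\{0,1\}$.
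Note that $d$ determines $z$, which is its domain.
A branch $b$ is \emph{flagged} if $m(b)=1$.
The \emph{lineage count} $\ell_i(y)$ is the number of branches in deme $i$, and the \emph{saturation} $s_i(y)$ is the number of these that are flagged.
We write $\fY_t(Z)$ for the set of colorings of $Z_t$, allowing no flags when $t=0$.

A placement has \emph{type} $d$ if each branch $b$ lies in deme $d(b)$.
It has \emph{flags} $m$ if the flagged branches are exactly those on lineages that emerged from the most recent jump.
Thus $m$ is the event indicator of \citet{King2024}, retained until the next jump.
A \emph{probe} of type $d$ is a placement drawn uniformly, with fresh randomness, from all placements of type $d$.
In state $x$ there are $(n(x))_{\ell(y)}$ of these, so the probe exists exactly when $\ell(y)\le n(x)$.

\subsection{Binomial ratio and compatibility}

For $s\le\ell\le n$ and $s\le r\le n$, the \emph{binomial ratio} is
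\begin{equation}\label{eq:binratio}
  \binratio{n}{\ell}{r}{s}
  \coloneqq\prod_i\frac{\binom{n_i-\ell_i}{r_i-s_i}}{\binom{n_i}{r_i}}
  =\frac{(r)_s\,(n-r)_{\ell-s}}{(n)_\ell},
\end{equation}
the equality following on writing out the factorials.
For all other arguments it is $0$.

Let $y=(d,m)$ and $y'=(d',m')$ be colorings.
At a jump of mark $u$, put the flagged branches of $y$ uniformly on distinct emergent lineages of their demes, regard the other branches as lying on non-participants of their demes, and pull back.
The \emph{compatibility} $Q_u(y',y)$ is the probability that the result has type $d'$.
It is $0$ if $s(y)\not\le r^u$, and it depends neither on the state nor on $m'$.
For the usual events, $Q_u$ is an indicator (\S\ref{sec:indicator}).
Finally, put
\begin{equation*}
  \phi_u(x,y',y)\coloneqq\binratio{n(x)}{\ell(y)}{r^u}{s(y)}\,Q_u(y',y).
\end{equation*}

\section{Results}
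\label{sec:results}

Lemma~\ref{lem:probe} says that a probe pulls back to a probe.
Applying it at the most recent jump gives the main result, Theorem~\ref{thm:main}.
Special cases follow in \S\ref{sec:special}.

\subsection{Probes at a single jump}

\begin{lemma}\label{lem:probe}
  Condition on everything that precedes a jump, and on the jump having mark $u$ and leading from $x'$ to $x$.
  Let $y=(d,m)$ and $y'=(d',m')$ be colorings with $\ell(y)\le n(x)$.
  With probability $\phi_u(x,y',y)$, a probe of type $d$ drawn just after the jump has flags $m$ and pulls back to a placement of type $d'$.
  Given this event, the pulled-back placement is uniform among those of type $d'$.
  In particular, $\phi_u(x,y',y)>0$ implies $\ell(y')\le n(x')$.
\end{lemma}
\begin{proof}
  Write $n,\ell,r,s$ for $n(x),\ell(y),r^u,s(y)$.
  Of the $(n)_\ell$ placements of type $d$, exactly $(r)_s\,(n-r)_{\ell-s}$ have flags $m$, and among these the flagged branches are placed uniformly on emergent lineages.
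  With Eq.~\ref{eq:binratio}, this gives the first claim.

  For the second, name each lineage after the jump by its parent's position in the shuffle and, if it is emergent, by which child it is.
  The names and their demes do not depend on the shuffle, so the probe, viewed as a choice of names, is independent of the shuffle.
  This choice and the order of the samples determine the flags, the pulled-back type, and the positions that receive the pulled-back branches.
  The shuffle then fills those positions with uniformly chosen distinct lineages of the respective demes.
\end{proof}

\subsection{Likelihood for obscured genealogies}

\begin{thm}\label{thm:main}
  Let $Z$ be a tree on $[0,T]$ with $Z_T=\varnothing$.
  There are probability kernels $q(x,\cdot)$ on $\fY_0(Z)$ and $\pi_u(t,x,x',y,\cdot)$ on $\fY_t(Z)$ such that $q(x,y)>0$ whenever $\ell(y)\le n(x)$, and $\pi_u(t,x,x',y,y')>0$ whenever $\alpha_u(t,x,x')\,Q_u(y,y')>0$.
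  For any such kernels, put
  \begin{equation*}
    \beta_u(t,x,x',y,y')=\alpha_u(t,x,x')\,\pi_u(t,x,x',y,y'),
    \quad
    \varPsi_u(t,x,x',y,y')=\frac{\phi_u(x',y,y')}{\pi_u(t,x,x',y,y')},
  \end{equation*}
  with $\varPsi_u=0$ where $\pi_u=0$.
  Let $w$ be the minimal non-negative solution, in the integrated sense, of the filter equation
  \begin{equation}\label{eq:filter}
    \begin{aligned}
      \frac{\partial w}{\partial t}(t,x,y)
      &=\sum_{u,y'}\int w(t,x',y')\,(\beta_u\varPsi_u)(t,x',x,y',y)\,\dd x'\\
      &\qquad-\sum_{u,y'}\int w(t,x,y)\,\beta_u(t,x,x',y,y')\,\dd x',
      && t\notin\ev(Z),\\
      w(t,x,y)
      &=\sum_{u,y'}\int\widetilde{w}(t,x',y')\,(\beta_u\varPsi_u)(t,x',x,y',y)\,\dd x',
      && t\in\ev(Z),
    \end{aligned}
  \end{equation}
  with $w(0,x,y)=p_0(x)\,\Ind{q(x,y)>0}$.
  Then
  \begin{equation}\label{eq:lik}
    \lik(Z)=\sum_{y\in\fY_T(Z)}\int w(T,x,y)\,\dd x.
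  \end{equation}
  More generally, let $y=(d,m)$ and draw a probe of type $d$ at time $t$.
  Then, for states with $\ell(y)\le n(x)$ and trees $Z$ on $[0,t]$ with $y\in\fY_t(Z)$,
  \begin{equation}\label{eq:meaning}
    \Prob{\Xr_t\in\dd x,\ \text{the probe has flags $m$ and ancestry in $\dd Z$}}
    =w(t,x,y)\,\dd x\,\dd Z.
  \end{equation}
\end{thm}

\begin{proof}
  Each $\fY_t(Z)$ is countable, so everywhere-positive kernels exist.
  Any admissible $\pi$ cancels, because $\beta_u\varPsi_u=\alpha_u\phi_u$ and $\sum_{y'}\beta_u=\alpha_u$.
  Define
  \begin{equation*}
    Jw(t,x,y)\coloneqq\sum_{u,y'}\int\widetilde{w}(t,x',y')\,\alpha_u(t,x',x)\,\phi_u(x,y',y)\,\dd x',
  \end{equation*}
  where $y'$ ranges over the colorings of $\widetilde{Z}_t$.
  Eq.~\ref{eq:filter} says that $w=Jw$ on $\ev(Z)$ and that $\partial w/\partial t=Jw-aw$ elsewhere.
  Let $\tau$ be the last point of $\ev(Z)\cap(0,t]$, or $0$ if there is none.
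  The integrated form of the differential equation is
  \begin{equation}\label{eq:integrated}
    w(t,x,y)=w(\tau,x,y)\,e(\tau,t,x)+\int_\tau^t Jw(\sigma,x,y)\,e(\sigma,t,x)\,\dd\sigma.
  \end{equation}
  By iteration and monotone convergence, the minimal non-negative solution is $w=\sum_{k\ge0}w_k$, where
  \begin{equation}\label{eq:series}
    \begin{aligned}
      w_0(t,x,y)&=\Ind{\tau=0}\,w(0,x,y)\,e(0,t,x),\\
      w_{k+1}(t,x,y)&=\Ind{\tau>0}\,Jw_k(\tau,x,y)\,e(\tau,t,x)+\int_\tau^t Jw_k(\sigma,x,y)\,e(\sigma,t,x)\,\dd\sigma.
    \end{aligned}
  \end{equation}
  Here $w(0,x,y)=0$ if $y$ has a flag.
  These formulas involve $Z$ only on $[0,t]$.
  They also give the left limits $\widetilde{w}_k$, once $(0,t]$ is replaced by $(0,t)$ in the definition of $\tau$.

  We show by induction that $w_k$ is the contribution of the event $\Kr_t=k$ to the left side of Eq.~\ref{eq:meaning}.
  We carry along the same statement for $\widetilde{w}_k$ and a probe drawn just before $t$, whose proof differs only by that replacement.

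  If no jump has occurred, then $(0,t]$ misses $S$, and the probe has no flags and a constant ancestry.
  When $(0,t]$ misses $S$, the probability of no jump and $\Xr_t\in\dd x$ is $p_0(x)\,e(0,t,x)\,\dd x$.
  This proves the case $k=0$.

  Now suppose there have been $k+1$ jumps, the last at time $\sigma$, so that $(\sigma,t]$ misses $S$.
  Given a past before $\sigma$ with $k$ jumps and current state $x'$, the probability of a jump in $\dd\sigma$ with mark $u$ into $\dd x$, and of no further jump up to $t$, is
  \begin{equation*}
    \alpha_u(\sigma,x',x)\,e(\sigma,t,x)\,\dd x\,\dd\sigma,
  \end{equation*}
  where $\dd\sigma$ is a unit mass if $\sigma\in S$.
  The lineages at $t$ are those just after this jump.
  By Lemma~\ref{lem:probe}, with probability $\phi_u(x,y',y)$ the probe has flags $m$ and pulls back to a probe of type $d'$ just before $\sigma$, to which the induction hypothesis applies.
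  Sum over $u$, $d'$, and the flags $m'$ of that probe, and integrate over $x'$.
  The joint law of $\sigma$, the state $x$, the flags $m$, and the ancestry before $\sigma$ is then
  \begin{equation*}
    Jw_k(\sigma,x,y)\,e(\sigma,t,x)\,\dd x\,\dd\sigma\,\dd Z|_{[0,\sigma)}.
  \end{equation*}
  The ancestry is constant on $[\sigma,t]$, which leaves two cases.
  If $\sigma\in\ev(Z)$, then $\sigma=\tau$ and $\dd\sigma\,\dd Z|_{[0,\sigma)}=\dd Z$.
  This gives the first term of $w_{k+1}$ in Eq.~\ref{eq:series}.
  Otherwise the tree does not record $\sigma$, so $\dd Z|_{[0,\sigma)}=\dd Z$ and we integrate over $\sigma\in(\tau,t]$.
  This gives the second term and completes the induction.

  Since $\Kr_t<\infty$ almost surely, summing over $k$ yields Eq.~\ref{eq:meaning}.
  At $t=T$, the only coloring is the empty one, and the ancestry of the empty probe is the obscured genealogy.
  Integrating over $x$ gives Eq.~\ref{eq:lik}.
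\end{proof}

\subsection{Special cases}
\label{sec:special}

\subsubsection{The compatibility indicator}
\label{sec:indicator}

\citet{King2024} use $\Ind{Q_u>0}$ where we use $Q_u$, so Theorem~\ref{thm:main} gives their formula whenever $Q_u$ takes only the values $0$ and $1$.
Call a participant \emph{active} if it has a child or is sampled.
The other participants simply die and do not affect $Q_u$.
Consider three kinds of marks.
\begin{enumerate}
\item[(a)] \emph{At most one participant is active.}
  All flagged branches, and the new label if there is one, merge on that participant.
  The pulled-back type is determined, so $Q_u\in\{0,1\}$.
\item[(b)] \emph{The active participants lie in one deme, are not sampled, and have one child each.}
  The flagged branches move to that deme without merging, and again $Q_u\in\{0,1\}$.
\item[(c)] \emph{The $k$ active participants lie in one deme, are all sampled, and have at most one child each.}
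  If $j$ branches are flagged, they acquire $j$ distinct new labels, and all $(k)_j$ assignments are equally likely.
  Hence $\Ind{Q_u>0}=(k)_j\,Q_u$.
\end{enumerate}
These include all five pure event types of \citet{King2024}, their combinations with deaths, and every compound event with a single parent.
In (c), $k$ is the number of samples taken at the event and $j$ is the number of these with sampled descendants.
Both can be read from $Z$, and with this reading $(k)_j=1$ in (a) and (b).
For a model built from such marks, using the indicator therefore multiplies $\lik(Z)$ by $\prod_{t\in\ev(Z)}(k_t)_{j_t}$.
This factor comes from the labeling of simultaneous samples (compare their Remark~2), and equals $1$ in their absence.
It depends on the data alone, so it can be absorbed into $\dd Z$, and their formula then holds exactly as printed.
For other compound events the indicator can fail (\S\ref{sec:compound}).

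\subsubsection{Moran model and the Kingman coalescent}

Take one deme of constant size $n$, sampled at the deterministic time $T$.
At rate $\mu$, one lineage dies and another leaves two children.
Two branches of a probe merge exactly when both are flagged, which for a given pair has probability $1/\binom{n}{2}$.
Hence $\sum_y w$ decays at rate $\mu\binom{\ell}{2}/\binom{n}{2}$ between branch points and is multiplied by $\mu/\binom{n}{2}$ at each of them.
The result is the coalescent density of \citet{Kingman1982}.

\section{Worked examples}
\label{sec:examples}

\subsection{SEIRS model}

The demes are the exposed and infectious classes, $\mathrm{E}$ and $\mathrm{I}$.
Suppose that just after a jump they hold $E$ and $I$ lineages, of which a probe occupies $\ell_{\mathrm{E}}$ and $\ell_{\mathrm{I}}$.
By Lemma~\ref{lem:probe}, the coefficients $\sum_m\phi_u$ are the probabilities of the possible effects of pulling back, and can be written down directly:
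\begin{center}
  \smallskip
  \begin{tabular}{lcll}
    \hline\hline
    Event & $(r_{\mathrm{E}},r_{\mathrm{I}})$ & Effect of pulling back & Probability\\
    \hline
    transmission & $(1,1)$ & none & $1-\ell_{\mathrm{E}}/E$\\
    & & a given E-branch moves to I & $(1-\ell_{\mathrm{I}}/I)/E$\\
    & & given E- and I-branches merge in I & $1/(EI)$\\
    progression & $(0,1)$ & none & $1-\ell_{\mathrm{I}}/I$\\
    & & a given I-branch moves to E & $1/I$\\
    sampling & $(0,1)$ & the new label starts an I-branch & $1-\ell_{\mathrm{I}}/I$\\
    & & the new label joins a given I-branch & $1/I$\\
    recovery, waning & $(0,0)$ & none & $1$\\
    \hline\hline
  \end{tabular}
  \smallskip
\end{center}
These agree with the coefficients found by \citet[\S5.3]{King2024}.

\subsection{A compound event}
\label{sec:compound}

Start with two lineages in one deme, and let $S=\{1,2\}$ and $T=2$.
At time $1$, one lineage is sampled and survives, while the other leaves $c\ge2$ children.
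At time $2$, one of the $c+1$ lineages is sampled.
Two trees are possible: the earlier sample is ancestral to the later with probability $1/(c+1)$, and is not with probability $c/(c+1)$.

At time $1$ we have $n=r=c+1$ and $\ell=s=1$, so the binomial ratio is $1$, and the two probabilities are the two values of $Q_u$.
The indicator would assign likelihood $1$ to each tree, although both parents lie in the same deme.
The discrepancy depends on the model parameter $c$, so no choice of reference measure common to these models removes it.

\section{Discussion}

Eq.~\ref{eq:meaning} shows that the filter equation is a forward equation for the ancestry of a probe.
Exchangeability is used once, at a single jump, and the Markov property does the rest.
The kernel $\pi$ matters for Monte Carlo efficiency but has no role in the validity of the formula.

The argument never asks how many parents an event has or where they live.
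It therefore covers simultaneous births, and migration or sampling from several demes at once, which \citet{King2024} leave to later work.
Only the finite count defining $Q_u$ changes.
The restriction to jump processes and discrete demes remains, and the cost of solving the equation numerically is unchanged.

\appendix

\section{Uniqueness for the filter equation}

Some rule for selecting the solution is necessary.
Consider a pure death process with total rate $x^2$ in state $x\in\{0,1,\dots\}$ and no sampling.
The tree is empty, its likelihood is $1$, and Eq.~\ref{eq:filter} is the Kolmogorov forward equation.
Since $\sum_{x\ge1}x^{-2}<\infty$, the process can also be started from infinity.
Its law $h(t,x)$ then solves the same equation with $h(0,x)=0$, and has total mass $1$ for $t>0$.
So $w+h$ is a second solution, for which Eq.~\ref{eq:lik} would give $2$.

Minimality can, however, be replaced by an integrability condition, which holds automatically in finite models.
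Write $\|f\|(t,x)\coloneqq\sup_d\sum_m f(t,x,(d,m))$.

\begin{lemma}
  Let $v$ be a finite non-negative solution of Eq.~\ref{eq:filter}, in the integrated sense, with the same initial condition as $w$.
  If $\int_0^T\!\int a\,\|v\|\,\dd x\,\dd t<\infty$, then $v(t,\cdot,\cdot)=w(t,\cdot,\cdot)$ almost everywhere for each $t$.
  In particular, Eq.~\ref{eq:lik} holds for $v$.
\end{lemma}
\begin{proof}
  Put $f=v-w\ge0$ and $g(t,x)=\sum_u\int\|f\|(t,x')\,\alpha_u(t,x',x)\,\dd x'$.
  Suppose $f$ vanishes almost everywhere at some $\tau\in\{0\}\cup\ev(Z)$, as it does at $0$.
  Let $\tau'$ be the next point of $\ev(Z)\cup\{T\}$.
  Lemma~\ref{lem:probe} gives $\sum_{d',m}\phi_u\le1$, so Eq.~\ref{eq:integrated} yields
  \begin{equation*}
    \|f\|(t,x)\le\int_\tau^t g(\sigma,x)\,e(\sigma,t,x)\,\dd\sigma,
    \qquad \tau\le t<\tau',
  \end{equation*}
  for almost every $x$.
  Multiplying by $a(t,x)$ and integrating, we obtain
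  \begin{equation*}
    \int_\tau^{\tau'}\!\!\int g\,\dd x\,\dd t
    =\int_\tau^{\tau'}\!\!\int a\,\|f\|\,\dd x\,\dd t
    \le\int_\tau^{\tau'}\!\!\int g(\sigma,x)\,\bigl(1-e(\sigma,\tau',x)\bigr)\,\dd x\,\dd\sigma.
  \end{equation*}
  The left side is finite and $e>0$, so $g=0$ almost everywhere on this interval.
  Thus, for almost every $x$, $f$ vanishes throughout $[\tau,\tau')$.
  It vanishes at $\tau'$ too, by the second part of Eq.~\ref{eq:filter} if $\tau'\in\ev(Z)$ and by continuity otherwise.
  Finitely many repetitions reach $T$.
\end{proof}

\end{document}
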